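\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{Probability-Proportional-to-Size Sampling in Cluster-Randomized Experiments When Cluster Sizes Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the clusters in an experiment are sampled with probability proportional to size, the Horvitz-Thompson estimator of the population average treatment effect is unbiased and location-invariant \citep{xh}. Standard ways of drawing such a sample use the size of every cluster in the population. We show that both properties hold exactly when only the total number of units is known, each size can be guessed up to a factor between $a$ and $b$, and a fixed number $N$ of sizes are measured. For guesses that form large size classes, we find the smallest $N$ that suffices for an experiment on $s$ clusters. It does not depend on the number of clusters in the population, it is at most $\lceil bs\rceil+1$ for large $s$, and no adaptive procedure can lower it. If the guesses are correct within a factor of two, it equals $2s+1$. We also give a variance bound that involves no joint inclusion probabilities, together with a matching lower bound. These show that of order $\sqrt s$ further measurements are necessary and sufficient to match the precision of with-replacement sampling from the true sizes. For arbitrary guesses, $bs+O(1)$ measurements suffice.

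\medskip\noindent
\textbf{\textit{Keywords---}} cluster-randomized experiment, probability-proportional-to-size sampling, two-phase sampling, Horvitz-Thompson estimator
\end{abstract}

\section{Introduction}

Many experiments assign treatment to villages, schools or clinics and measure responses on the people in them. In such a \textit{cluster-randomized experiment} (CRE), the clusters are often sampled from a larger population, and the target is the \textit{population average treatment effect} (PATE). Unequal cluster sizes make this target awkward to estimate. Under simple random sampling (SRS) of clusters, the Horvitz-Thompson estimator changes when a constant is added to every response, while the usual estimators that avoid this defect are biased \citep{ma}.

\citet[Theorem~2]{xh} resolve the conflict through the design. They sample clusters with \textit{probability proportional to size, without replacement} (PPSWOR). The Horvitz-Thompson estimator (HT-PPS) then becomes a difference of unweighted averages of cluster means. They prove that it is location-invariant and unbiased, and they express its variance through joint inclusion probabilities.

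Their theorem needs inclusion probabilities that are exactly proportional to the true sizes. In the field, a size is often learned only when a team visits the cluster and \textit{lists} its units, and the estimate on the sampling frame can be far off \citep{kalton}. If such estimates are used in place of the sizes, HT-PPS has a bias that does not shrink as the experiment grows.

We obtain the same guarantees from a fixed number of listings, however many clusters the population has. We list $N$ clusters, chosen by SRS or according to guessed sizes, and keep $s$ of them by a rule that never uses an unlisted size. We determine the smallest $N$ for which this is possible, and the variance that each larger $N$ allows. The setting of Xiong and Higgins is the case of exact guesses, where $N=s$.

Section~\ref{s:not} sets up the problem and reviews existing methods. Section~\ref{s:main} gives the design, the main theorem, its converse and a variance estimator. Section~\ref{s:gen} treats arbitrary guesses, and Section~\ref{s:ex} works through an example. The proofs are in the appendices.

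\section{Notation, assumptions, and background}\label{s:not}

The population has $n$ units in $\ell$ clusters. Cluster $c$ has $n_c$ units, and $p_c=n_c/n$.

\subsection{Listing and sampling clusters}

The researcher knows $n$ and has a \textit{frame} of guesses $g_c>0$, scaled so that $\sum_c g_c=n$. For known constants $0<a<1<b$, the true sizes satisfy
\begin{equation}\label{e:ab}
a\le r_c\le b,\qquad\text{where } r_c=n_c/g_c .
\end{equation}
We call any population with total $n$ that satisfies \eqref{e:ab} \textit{admissible}. Put $q_c=g_c/n$, so that $p_c=q_cr_c$. Clusters with the same guess form a \textit{class}, and $L$ is the number of clusters in the smallest class. A researcher who knows only the range of the sizes takes $g_c=n/\ell$, and then $L=\ell$.

Listing a cluster reveals $n_c$, and it must be done before units can be sampled there. An \textit{$N$-listing design} is any randomized procedure that lists at most $N$ clusters and selects a set $S$ of $s$ listed clusters. Each choice may depend on the sizes seen so far. The design is PPSWOR if $P(c\in S)=sp_c$ for all $c$.

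A \textit{conditional Poisson} sample of size $j$ gives each set of $j$ clusters a probability proportional to $\prod\alpha_c$ over that set. The parameters $\alpha_c>0$ can be chosen to produce any inclusion probabilities in $(0,1)$ that sum to $j$ \citep{cdl}. Clusters with inclusion probability $0$ or $1$ are settled beforehand. SRS is the case of equal parameters.

\subsection{Treatment assignment and within-cluster sampling}

Given $S$, complete randomization assigns $m_t\ge1$ clusters to treatment $t\in\{0,1\}$, with $m_0+m_1=s$. Random arm sizes that are independent of $S$ can be handled by conditioning. An SRS of $s_c\ge1$ units is then drawn independently in each selected cluster, where $s_c$ depends only on $c$ and $n_c$.

\subsection{Parameter of interest and estimator}

Unit $k$ of cluster $c$ has nonrandom potential outcomes $y_{kct}$, and there is no interference between clusters. Let $\mu_{ct}$ be their mean in cluster $c$. Let $\hat\mu_{ct}$ be the within-cluster sample mean and $\omega_{ct}$ its sampling variance. With $\tau_c=\mu_{c1}-\mu_{c0}$, the PATE and the HT-PPS estimator are
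\begin{equation}
\delta=\sum_cp_c\tau_c,\qquad
\hat\delta=\frac1{m_1}\sum_{c\text{ treated}}\hat\mu_{c1}-\frac1{m_0}\sum_{c\text{ control}}\hat\mu_{c0}.
\end{equation}
An estimator is \textit{location-invariant} if adding one constant to all potential outcomes leaves it unchanged.

For a function $f$ on clusters, let $\sigma^2(f)$ be its variance under the weights $p_c$. Define
\begin{equation}
U=\sum_{t=0}^1\frac1{m_t}\Big\{\sigma^2(\mu_{\cdot t})+\sum_cp_c\omega_{ct}\Big\},\qquad R=\max_c|\tau_c-\delta| .
\end{equation}
Our benchmark $U$ is the variance that would result if each arm were an independent with-replacement sample drawn from the true sizes, as in \citet{hh}.

\subsection{Existing methods}

Recent design-based work on CREs with unequal sizes studies regression and ratio estimators, which are consistent but not exactly unbiased \citep{sd,wh}. \citet{fr} study the Horvitz-Thompson estimator under two-stage sampling, with all sizes known.

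Survey sampling has three standard responses to unknown sizes. The rejection method of \citet{lahiri} needs only an upper bound, and here it takes $b$ trials per draw on average. It samples with replacement, and the number of trials is unbounded. Feeding such draws into the scheme of \citet{sampford} gives a PPSWOR sample, but every cluster may have to be listed.

Two-phase designs fix the number of listings. They either correct the selection probabilities by weighting \citep{raj64,ss}, which gives up location invariance, or reach the target probabilities only asymptotically \citep[e.g.,][]{lo}.

Finally, one can keep the sample and change the estimator. The estimator of \citet{hr} gives unbiasedness and location invariance under SRS, with unequal weights that can be negative. See \citet{alj} for other designs.

Related selection problems arise in simulation. \citet{bp} study approximate sampling of one item from a fixed number of proposals, and \citet{khisti} characterize when one item with a fully known distribution can be selected exactly from two proposals. The preprint \citet{rounds} studies the number of rounds of queries needed for exact sampling with interval bounds on the weights. We know of no earlier design that is exactly PPSWOR and has a guaranteed number of listings that does not grow with $\ell$.

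\section{Estimation of PATE when cluster sizes are unknown}\label{s:main}

\subsection{PPS sampling from a fixed number of listings}\label{s:design}

Define
\begin{equation}\label{e:theta}
\theta_c=\frac{r_c-a}{b-a},\qquad \theta=\sum_cq_c\theta_c=\frac{1-a}{b-a}.
\end{equation}
Then $r_c=b\theta_c+a(1-\theta_c)$ and $1=b\theta+a(1-\theta)$. The design rests on one observation. If we draw a cluster from $q$ and \textit{mark} it with probability $\theta_c$, the chance of a mark is the known number $\theta$, whatever the sizes are. For $M\sim\text{Binomial}(N,\theta)$, let
\begin{equation}\label{e:Nstar}
N^*=N^*(s,a,b)=\min\big\{N:\ \E\min(M,s)\ge sb\theta\big\}.
\end{equation}
Inequalities of this kind describe feasible allocations in auction theory \citep{border}, where the distribution of types is known.

Fix $N\ge N^*$. Since $N\theta\ge sb\theta$, we have $N>s$. If $M$ of $N$ draws are marked and $s$ draws are kept, the number of marked draws kept lies in
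\[
I(M)=\big[\max(0,M+s-N),\ \min(M,s)\big].
\]
Let $K$ be the point of $I(M)$ nearest to $\kappa$. Here $\kappa$ is an independent random variable, supported on two consecutive integers in $[0,s]$ and chosen so that
\begin{equation}\label{e:EK}
\E K=sb\theta .
\end{equation}
Such a choice exists. Taking $\kappa=0$ gives $K\le sM/N$ and so $\E K<sb\theta$, while $\kappa=s$ gives $\E K\ge sb\theta$ by \eqref{e:Nstar}. Some mixture of two consecutive values therefore gives equality. Put
\begin{equation}
D=D(s,N,a,b)=\frac{\var(K)}{sb\theta(1-b\theta)} .
\end{equation}
Both $N^*$ and $D$ are computed from binomial probabilities before any fieldwork.

For $L\ge N$, the design has three steps.
\begin{enumerate}
\item Draw $Z_1,\dots,Z_N$ independently from $q$ and list the clusters drawn. In each class, list further clusters, chosen uniformly from the rest of the class, until the number listed equals the number of draws in that class. The listed set $A$ has $N$ clusters. With one class, it is an SRS.
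\item Mark draw $i$ with probability $\theta_{Z_i}$, independently. Let $M$ be the number of marks and compute $K$. Keep the first $K$ marked draws and the first $s-K$ unmarked draws. Let $W_c$ be the number of kept draws equal to $c$.
\item Call a draw \textit{single} if no other draw gave the same cluster. Let $\mathcal G$ record $A$, $\kappa$, the class of each draw, which draws coincide, and the cluster and mark of each single draw. Compute $x_c=\E(W_c\mid\mathcal G)$, and let $S$ be a conditional Poisson sample from $A$ with inclusion probabilities $x_c$.
\end{enumerate}
When all draws are single, Step~3 returns the clusters kept in Step~2. Otherwise it removes duplicates without changing any expectation. It adapts the coupling of sampling with and without replacement in \citet[Theorem~4]{hoeffding}. Appendix~\ref{a:design} shows that $0\le x_c\le1$ and that $x_c$ uses only listed sizes.

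\subsection{Horvitz-Thompson estimator under the listing design}

The first lemma reduces the study of $\hat\delta$ to properties of the cluster sample. Invariance and the sufficiency of PPSWOR are due to \citet{xh}. Write $V=\var(s^{-1}\sum_{c\in S}\tau_c)$.

\begin{lemma}\label{l:red}
The estimator $\hat\delta$ is location-invariant. It is unbiased for all potential outcomes if and only if the design is PPSWOR. In that case $\sigma^2(\tau)/s\le U$ and
\begin{equation}\label{e:red}
\var(\hat\delta)\le V+\frac s{s-1}\Big\{U-\frac{\sigma^2(\tau)}s\Big\}.
\end{equation}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{t:main}
Suppose that $N^*\le N\le L$. For every admissible population, the design of Section~\ref{s:design} lists exactly $N$ clusters and is exactly PPSWOR. The estimator $\hat\delta$ is location-invariant, and
\begin{align}
\E(\hat\delta)&=\delta,\\
\var(\hat\delta)&\le\max\Big\{D,\frac s{s-1}\Big\}\,U+\eta,\qquad\text{where }\eta=\frac{5N^2R^2}{2s^2L}.\label{e:var}
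\end{align}
\end{theorem}

When $N/s$ is bounded, $\eta$ is of order $R^2/L$. It is zero if the cluster-level effects are all equal.

For the converse, call a population \textit{extreme} if, in every class, a fraction $\theta$ of the clusters have size $bg_c$ and the rest have size $ag_c$. Such populations are admissible. They exist whenever these sizes and counts are integers, which can be arranged for any rational $a$ and $b$.

\begin{theorem}\label{t:conv}
Fix $a,b,m_0,m_1$ and $N$. Take any sequence of frames that have extreme populations, with $L\to\infty$. Suppose that each frame has an $N$-listing design under which $\hat\delta$ is unbiased for every admissible population. Then $N\ge N^*$. Moreover, there are admissible populations with $R\le1$ and $U=b\theta(1-b\theta)/s$ along which
\begin{equation}
\liminf\var(\hat\delta)\ge DU .
\end{equation}
\end{theorem}

Thus the threshold $N^*$ is exact for every $s$. The factor in \eqref{e:var} is also exact whenever $D\ge s/(s-1)$. The next result describes both quantities for large experiments.

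\begin{proposition}\label{p:asy}
Fix $a$ and $b$. Then $N^*>bs$ for all $s$, and $N^*\le\lceil bs\rceil+1$ for all large $s$. If $s\to\infty$ with $N\ge N^*$ and $(N-bs)/\sqrt s\to\gamma\in[0,\infty)$, then
\begin{equation}\label{e:lim}
D\to\frac{\var\{\min(\xi,z)\}}a,\qquad\text{where }\ \E(\xi-z)_+=\gamma\sqrt{\frac{\theta}{b(1-\theta)}} .
\end{equation}
Here $\xi$ is standard normal and $z\in(-\infty,\infty]$. As $\gamma$ grows, the limit decreases strictly from $1/a$ towards $0$.
\end{proposition}

Let $\gamma^*>0$ be the value at which this limit equals one. For large $s$ and large classes, using the fewest possible listings inflates the worst-case variance by $1/a$. The inflation disappears at $bs+\gamma^*\sqrt s+o(\sqrt s)$ listings, and no design removes it sooner.

The assumption that $n$ is known cannot be dropped.

\begin{proposition}\label{p:n}
Suppose that $n$ is unknown and that the possible size vectors include $(n_c+e_c)_c$ for all $e\in\{0,1\}^\ell$, where the $n_c$ are not all equal. Then no $(\ell-1)$-listing design is PPSWOR for all of them.
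\end{proposition}

Lemma~\ref{l:red} and Theorem~\ref{t:main} are proved in Appendix~\ref{a:prop}, and the other three results in Appendix~\ref{a:opt}.

\subsection{Variance estimator}

The variance estimator of \citet{xh} uses joint inclusion probabilities, which here depend on unlisted sizes. We use Neyman's estimator instead. For $m_0,m_1\ge2$, let $\hat v=\hat\sigma_1^2/m_1+\hat\sigma_0^2/m_0$, where $\hat\sigma_t^2$ is the sample variance of the $\hat\mu_{ct}$ in arm $t$. It is nonnegative and location-invariant. In the setting of Theorem~\ref{t:main}, if $D_1=\max(1,D)$ is less than $s$, then
\begin{equation}\label{e:vhat}
\var(\hat\delta)\le\frac{D_1(s-1)}{s-D_1}\,\E(\hat v)+\frac{s\eta}{s-D_1}.
\end{equation}
When $D\le1$, therefore, $\hat v$ is conservative up to $s\eta/(s-1)$. The proof is in Appendix~\ref{a:vhat}.

\section{Allowing for arbitrary guesses}\label{s:gen}

A frame taken from an old census may give each cluster a different guess. The listed clusters may also be a sizable fraction of the population. A second construction covers both cases at the cost of a bounded number of extra listings.

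\begin{theorem}\label{t:gen}
Fix $a$, $b$, $\rho\in(0,1)$ and $\varepsilon\ge0$. There is a constant $C$ with the following property. Take any frame and any $N$ such that
\[
N\ge(1+\varepsilon)bs+C,\qquad N\max_cq_c\le\rho ,
\]
and list a conditional Poisson sample with inclusion probabilities $Nq_c$. Then $s$ of the listed clusters can be selected so that the design is PPSWOR for every admissible population. Hence $\hat\delta$ is location-invariant and unbiased. If $\varepsilon>0$, then also
\begin{equation}\label{e:gen}
\var(\hat\delta)\le\frac s{s-1}U-\sum_cp_c^2(\tau_c-\delta)^2+o(1)\frac{R^2}s ,
\end{equation}
where $o(1)\to0$ as $s\to\infty$, uniformly over $N$, frames and admissible populations.
\end{theorem}

For $\varepsilon=0$, Theorem~\ref{t:conv} shows that the leading term $bs$ cannot be lowered. The bound on $q_c$ is close to necessary, because a cluster of size $bg_c$ must be included with probability $bsq_c$.

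The same construction applies when every listed cluster enters the experiment, so that the sample is not PPSWOR at all. Write $\mu_t=\sum_cp_c\mu_{ct}$ and $R_y=\max_{k,c,t}|y_{kct}-\mu_t|$.

\begin{proposition}\label{p:w}
Let $S$ be a conditional Poisson sample with inclusion probabilities $sq_c\le\rho<1$, and let $m_0,m_1\ge C(a,b,\rho)$. There are nonnegative weights for each arm, summing to one and using only the frame and that arm's sizes, such that the difference $\tilde\delta$ of the weighted averages of cluster sample means has the following properties for every admissible population. It is location-invariant and unbiased, it equals $\hat\delta$ when the guesses are correct, and
\begin{equation}
\Big|\sqrt{\var(\tilde\delta)}-\sqrt{\var(\hat\delta_{\rm res})}\Big|\le\frac{C(a,b,\rho)\,R_y}{\min(m_0,m_1)} .
\end{equation}
Here $\hat\delta_{\rm res}$ is $\hat\delta$ computed from the residuals $r_c(y_{kct}-\mu_t)$.
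\end{proposition}

Both results are proved in Appendix~\ref{a:gen}. If the clusters are stratified and the stratum totals are known, any of our constructions can be run independently within strata. Weighting the stratum estimates by their shares of $n$ preserves unbiasedness and invariance.

\section{Numerical example}\label{s:ex}

Suppose that the guesses are correct within a factor of two, so $a=1/2$, $b=2$ and $\theta=1/3$. Take an extreme population whose effect is one in the larger clusters and zero elsewhere. Its PATE is $2/3$. Treating the guesses as true sizes gives $\E(\hat\delta)=1/3$, whatever the value of $s$.

Here $N^*=2s+1$ for every $s$. To check this, let $M\sim\text{Binomial}(2s+1,1/3)$ and $d_s=\E(M-s)_+$. The inequality in \eqref{e:Nstar} reads $d_s\le1/3$, and $d_0=1/3$. Raising $s$ by one changes $M-s$ by $-1$, $0$ or $1$, with probabilities $4/9$, $4/9$ and $1/9$. Since $P(M=s+1)=P(M=s)/2$,
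\[
d_{s+1}-d_s=\tfrac19P(M=s)-\tfrac13P(M>s)<0 .
\]
So $2s+1$ listings suffice, and $N^*>2s$ by Proposition~\ref{p:asy}.

An experiment on $40$ villages thus needs $81$ listings, whether the size classes contain hundreds of villages or millions. Solving \eqref{e:lim} numerically gives $z\approx0.38$ and $\gamma^*\approx0.48$. In a large experiment, about $2s+0.48\sqrt s$ listings also recover the benchmark precision.

\section{Conclusion}

The unbiasedness and location invariance of HT-PPS do not require a census of cluster sizes. Given the population total and bounds on the errors in the frame, about $bs$ listings are enough. For frames with large size classes, \eqref{e:Nstar} gives the exact number, and $D$ gives the cost in precision.

The results have limits. They need the correct total and valid bounds. The converse concerns the equally weighted estimator $\hat\delta$, and Proposition~\ref{p:w} shows that unequal weights can avoid the extra listings. The constant in Theorem~\ref{t:gen} is not explicit and may be large. We do not know whether $N^*$ itself suffices for every frame with $N^*\max_cq_c\le1$.

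\appendix

\section{Properties of the listing design}\label{a:prop}

\subsection{Facts on conditional Poisson sampling}\label{a:cps}

Let $e_j$ denote the elementary symmetric polynomials in the parameters $\alpha$. Newton's inequalities give $e_{j-2}e_j\le e_{j-1}^2$. In a sample of size $j$, the odds of including $c$ are $\alpha_ce_{j-1}/e_j$, computed without $\alpha_c$. Hence inclusion probabilities increase with $j$. The covariance of the inclusion indicators of $c$ and $c'$ has the sign of $e_{j-2}e_j-e_{j-1}^2$, computed without $\alpha_c$ and $\alpha_{c'}$, so it is nonpositive.

Given that a set $H$ is included, the remainder is again a conditional Poisson sample. By induction, conditioning on the inclusion of $H$ cannot raise the inclusion probability of any $c\notin H$.

Let the inclusion probabilities be $x_c$, and let $-\Delta_{cc'}\le0$ be the covariances. The size is fixed, so $\sum_{c'\ne c}\Delta_{cc'}=x_c(1-x_c)$. Therefore
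\begin{equation}\label{e:two}
\var\Big(\sum_{c\in S}f_c\Big)=\frac12\sum_{c\ne c'}\Delta_{cc'}(f_c-f_{c'})^2\le2\sum_cx_c(1-x_c)f_c^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{l:red}}

Invariance holds because each arm's weights sum to one. Also $\E(\hat\delta\mid S)=s^{-1}\sum_{c\in S}\tau_c$, so $\E(\hat\delta)=\sum_cP(c\in S)\tau_c/s$. This equals $\delta$ for all $\tau$ exactly when the design is PPSWOR.

Let $Q_S(f)$ be the sample variance of $f$ over $S$, with divisor $s-1$. Put $h=\sqrt{m_0m_1/s}\,(\mu_{\cdot1}/m_1+\mu_{\cdot0}/m_0)$. Expanding shows that every quadratic form $Q$ satisfies
\begin{equation}\label{e:quad}
Q(\mu_{\cdot1})/m_1+Q(\mu_{\cdot0})/m_0=Q(\tau)/s+Q(h).
\end{equation}
With $\Omega=\sum_t\sum_cp_c\omega_{ct}/m_t$, this gives $U=\sigma^2(\tau)/s+\sigma^2(h)+\Omega$.

By Neyman's variance formula for complete randomization and \eqref{e:quad},
\[
\var(\hat\delta\mid S)=Q_S(h)+\sum_t\frac1{sm_t}\sum_{c\in S}\omega_{ct}.
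\]
Under PPSWOR it follows that
\begin{align}
\var(\hat\delta)&=V+\E Q_S(h)+\Omega,\label{e:dec}\\
\E Q_S(f)&=\frac s{s-1}\Big\{\sigma^2(f)-\var\Big(\frac1s\sum_{c\in S}f_c\Big)\Big\}.\label{e:EQ}
\end{align}
In particular $\E Q_S(h)\le s\sigma^2(h)/(s-1)$, which yields \eqref{e:red}.

\subsection{Inclusion probabilities in Theorem~\ref{t:main}}\label{a:design}

By \eqref{e:theta}, the marks are independent Bernoulli$(\theta)$ variables, so $M$ is binomial and \eqref{e:EK} holds. Given all the marks and $\kappa$, the draws are independent. A marked draw has law $q^1$ and an unmarked draw has law $q^0$, where
\[
q^1_c=q_c\theta_c/\theta,\qquad q^0_c=q_c(1-\theta_c)/(1-\theta).
\]
Which draws are kept depends only on the marks and $\kappa$. Since $\E(s-K)=sa(1-\theta)$,
\begin{equation}\label{e:EW}
\E W_c=sb\theta q_c^1+sa(1-\theta)q_c^0=sq_cr_c=sp_c .
\end{equation}

Next we show that Step~3 can be carried out. Let $A'$ be $A$ without the clusters given by single draws. The probability of any possible value of $(Z_1,\dots,Z_N,A)$ depends only on the classes of the draws and on which draws coincide. This is because $q$ is constant within classes and the extra clusters are chosen uniformly. The marks of single draws do not involve the other draws. So, given $\mathcal G$, the groups of coinciding draws are assigned to distinct members of $A'$, uniformly among the assignments that respect classes. Their marks are then generated from the corresponding $\theta_c$. Thus $x_c$ uses only listed sizes.

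In each class, the number of members of $A'$ equals the number of non-single draws. By symmetry, each $c\in A'$ is therefore drawn once in expectation, given $\mathcal G$. Each $c\in A\setminus A'$ is drawn exactly once. As $W_c$ is at most the number of draws equal to $c$, we obtain $0\le x_c\le1$. Also $x_c=0$ outside $A$, and $\sum_cx_c=s$.

Step~3 is therefore well defined, and $P(c\in S)=\E x_c=sp_c$ by \eqref{e:EW}. Lemma~\ref{l:red} gives invariance and unbiasedness.

\subsection{Variance in Theorem~\ref{t:main}}

Put $f=\tau-\delta$. Let $u_i$ and $v_i$ be the mean and variance of $f$ under $q^i$. By \eqref{e:EW}, $p=b\theta q^1+(1-b\theta)q^0$, so
\[
\sigma^2(\tau)=b\theta v_1+(1-b\theta)v_0+b\theta(1-b\theta)(u_1-u_0)^2 .
\]
Conditioning on the marks and $\kappa$ gives
\[
\var\Big(\sum_cW_cf_c\Big)=sb\theta v_1+s(1-b\theta)v_0+\var(K)(u_1-u_0)^2\le sD_1\sigma^2(\tau),
\]
where $D_1=\max(1,D)$. The variance of the conditional expectation $\sum_cx_cf_c$ obeys the same bound.

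It remains to bound the variance added in Step~3. Let $J=|A'|$ be the number of non-single draws. Since $q_c\le1/L$, we have $\E J\le N(N-1)\sum_cq_c^2\le N^2/L$.

Fix $\mathcal G$. Then $M$ varies over an interval of length at most $J$. So does $K$, which is a $1$-Lipschitz function of $M$ for fixed $\kappa$. Among the marked single draws, those kept form an initial segment. Its length is $K$ minus a number between $0$ and $J$, so it varies by at most $2J$. The same holds for the unmarked single draws. Hence at most $4J$ single draws have $0<x_c<1$, and at most $5J$ clusters do so in all.

By \eqref{e:two}, $\var(\sum_{c\in S}f_c\mid\mathcal G)\le5JR^2/2$. The law of total variance now gives
\begin{equation}\label{e:V}
V\le D_1\sigma^2(\tau)/s+\eta .
\end{equation}
Substituting into \eqref{e:red} and using $\sigma^2(\tau)/s\le U$ proves \eqref{e:var}.

\subsection{Bound for the variance estimator}\label{a:vhat}

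Each arm is an SRS from $S$, so $\E(\hat\sigma^2_t\mid S)=Q_S(\mu_{\cdot t})+s^{-1}\sum_{c\in S}\omega_{ct}$. By \eqref{e:quad} and \eqref{e:EQ},
\[
\E(\hat v)=\frac{\sigma^2(\tau)-V}{s-1}+\E Q_S(h)+\Omega .
\]
Inequality \eqref{e:V} can be written as $(s-D_1)V\le D_1\{\sigma^2(\tau)-V\}+s\eta$. Insert this into \eqref{e:dec} and use $D_1(s-1)/(s-D_1)\ge1$ to obtain \eqref{e:vhat}.

\section{Optimality of the listing design}\label{a:opt}

\subsection{Proof of Theorem~\ref{t:conv}}

By adding unused listings, we may assume that exactly $N$ clusters are listed. In an extreme population, call a cluster \textit{large} if $r_c=b$. Set $y_{kc1}=m_1/s$ and $y_{kc0}=-m_0/s$ in large clusters, and set all other outcomes to zero. Then $\delta=b\theta$, $R\le1$ and $U=b\theta(1-b\theta)/s$.

Let $M'$ and $K'$ be the numbers of large clusters listed and selected. Then $K'\in I(M')$, and $\hat\delta=K'/s$ under every treatment assignment. Unbiasedness forces $\E K'=sb\theta$ in every extreme population.

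Now choose the large clusters uniformly at random within each class. Suppose the design next lists a cluster from a class of $L'$ clusters, of which $j<N$ have been listed and $i$ were large. Whatever the history, that cluster is large with probability $(\theta L'-i)/(L'-j)$. This tends to $\theta$ uniformly as $L\to\infty$. Hence $M'$ converges in law to Binomial$(N,\theta)$.

The pair $(M',K')$ takes values in a fixed finite set. Any subsequential limit $(M,K'')$ of its law has $M$ binomial, $K''\in I(M)$ and $\E K''=sb\theta$. Thus $sb\theta\le\E\min(M,s)$, and so $N\ge N^*$.

Let $\kappa$ be supported on $\{k,k+1\}$, and put $\phi(j)=(j-k)(j-k-1)$. Over the integers in $I(M)$, the function $\phi$ is minimized by the point nearest to $k$, and also by the point nearest to $k+1$. Therefore $\E\phi(K'')\ge\E\phi(K)$. The two means are equal, so $\var(K'')\ge\var(K)$.

It follows that $\liminf\var(K')\ge\var(K)$ under the random population. Since $\E K'$ is the same in all extreme populations, this variance is the average of the variances in the individual populations. For each frame, choose a population that attains at least the average. Then $\liminf\var(\hat\delta)\ge\var(K)/s^2=DU$.

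\subsection{Proof of Proposition~\ref{p:asy}}

At $N=N^*$ we have $N>s$, so $P(M>s)>0$ and $sb\theta\le\E\min(M,s)<N\theta$. Hence $N^*>bs$.

For $N=\lceil bs\rceil+1$ we have $\E\min(M,s)\ge sb\theta+\theta-NP(M>s)$. Since $b\theta<1$, Hoeffding's inequality gives $NP(M>s)\to0$. This proves the upper bound.

For the limit, write $K=\max\{\min(M,\kappa),M+s-N\}$. The variable $M+s-N$ is within $O(\sqrt s)$ of $sb\theta-s(b-1)$ in $L^2$. As $K\le\max(\kappa,M+s-N)$, equation \eqref{e:EK} forces $\E\kappa\ge sb\theta-O(\sqrt s)$. By Hoeffding's inequality, $K=\min(M,\kappa)$ except on an event of exponentially small probability.

Put $\nu^2=N\theta(1-\theta)$ and $z_s=(\E\kappa-N\theta)/\nu$. The standardized binomial converges to $\xi$ in law and in second moment, so the two can be coupled to converge in $L^2$. The minimum is $1$-Lipschitz in each argument, and therefore
\[
(K-N\theta)/\nu-\min(\xi,z_s)\to0\quad\text{in }L^2 .
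\]
Taking means gives $\E(\xi-z_s)_+=\theta(N-bs)/\nu+o(1)$. The function $z\mapsto\E(\xi-z)_+$ is continuous and decreases strictly from $\infty$ to $0$, so $z_s\to z$. Taking variances gives \eqref{e:lim}, because
\[
\frac{\nu^2}{sb\theta(1-b\theta)}\to\frac{1-\theta}{1-b\theta}=\frac1a .
\]
Finally, $\var\{\min(\xi,z)\}$ has derivative $2P(\xi>z)\{z-\E\min(\xi,z)\}>0$ in $z$. Its limits at $-\infty$ and $\infty$ are $0$ and $1$.

\subsection{Proof of Proposition~\ref{p:n}}

The probability that a design lists exactly the set $A$ and selects $c$ depends only on the sizes in $A$. If every such $A$ omits a cluster, the alternating sum of $P(c\in S)$ over $e\in\{0,1\}^\ell$ is zero. Write $n=\sum_cn_c$ and $|e|=\sum_ce_c$. For a PPSWOR design, the alternating sum is $s$ times
\[
\sum_e(-1)^{|e|}\frac{n_c+e_c}{n+|e|}=n_c\int_0^1u^{n-1}(1-u)^\ell\,du-\int_0^1u^n(1-u)^{\ell-1}\,du .
\]
This cannot vanish for two clusters with different values of $n_c$.

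\section{Properties of the design for arbitrary guesses}\label{a:gen}

In this appendix, constants depend only on $a,b,\rho$ and $\varepsilon$. Let $X_1,\dots,X_N$ be a uniformly random ordering of a conditional Poisson sample with inclusion probabilities $Nq_c\le\rho$. For $m\le N$, put $A=\{X_1,\dots,X_m\}$. A bar denotes an average over $A$.

\subsection{Three preliminary bounds}

For a set $H$ of $j<N$ clusters and $c\notin H$, let $q_H(c)>0$ be the probability that $X_{j+1}=c$ given that the first $j$ draws form $H$, in any order. We first show that
\begin{equation}\label{e:reg}
1-\frac jN\le\frac{q_c}{q_H(c)}\le1+\frac{\rho j}{(1-\rho)N}.
\end{equation}
By Appendix~\ref{a:cps}, $(N-j)q_H(c)\le Nq_c$, which is the lower bound.

For the upper bound, consider the sample of size $N-1$ with the same parameters $\alpha$. Let $u_c$ be its inclusion probabilities, and let $u_c^H$ be these probabilities given that $H$ is included. Appendix~\ref{a:cps} gives $u^H_c\le u_c\le\rho$, and counting gives $\sum_{c\notin H}(u_c-u_c^H)\le j$.

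As a function of $c$, $q_H(c)$ is proportional to $\alpha_ce_{N-j-1}$, with the polynomial computed without $H\cup\{c\}$. It is therefore proportional to $\alpha_c(1-u_c^H)$. Likewise, $q_c$ is proportional to $\alpha_c(1-u_c)$. With $\psi_c=(1-u_c^H)/(1-u_c)\ge1$, we get
\[
\frac{q_c}{q_H(c)}=\frac1{\psi_c}\sum_{c'\notin H}q_{c'}\psi_{c'}
\le1+\frac{\rho}{N}\sum_{c'\notin H}\frac{u_{c'}-u_{c'}^H}{1-\rho},
\]
which proves \eqref{e:reg}.

Second, every function with $|f_c|\le1$ satisfies
\begin{equation}\label{e:four}
\Big\|\bar f-\sum_cq_cf_c\Big\|_4=O(m^{-1/2}).
\end{equation}
To see this, note that Appendix~\ref{a:cps} and uniform subsampling give $P(H\subseteq A)\le\prod_{c\in H}mq_c$ for every $H$. For $0\le f\le1$ and $0\le u\le1$, expanding $\prod_{c\in A}\{1+(e^{uf_c}-1)\}$ then gives
\[
\E e^{um\bar f}\le\exp\Big\{m\sum_cq_c(e^{uf_c}-1)\Big\}\le\exp\Big\{um\sum_cq_cf_c+mu^2\Big\}.
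\]
Applying this to $f$ and $1-f$ bounds the probability of a deviation larger than $x$ by $2e^{-mx^2/4}$. After rescaling, \eqref{e:four} follows.

Third, let $S$ be any conditional Poisson sample of size $j$, with inclusion probabilities $x_c$. Put $v_c=x_c(1-x_c)$ and $d=\sum_cv_c\le j$. Uniformly over such designs and over $|f_c|\le1$,
\begin{equation}\label{e:haj}
\var\Big(\sum_{c\in S}f_c\Big)\le\sum_cv_cf_c^2+o(j)\qquad(j\to\infty).
\end{equation}
If $d\le\sqrt j$, this follows from \eqref{e:two}. Otherwise we use \citet[Theorem~5.2]{hajek}, which states that $\Delta_{cc'}=\{1+o(1)\}v_cv_{c'}/d$ uniformly in $c\ne c'$ as $d\to\infty$. The covariances then contribute
\[
-\frac1d\Big(\sum_cv_cf_c\Big)^2+\frac1d\sum_cv_c^2f_c^2+o(d)\le1+o(j).
\]

\subsection{Construction of the weights}

Let $\lambda=1/(b-1)$ if $\varepsilon=0$, and $\lambda=-1$ if $\varepsilon>0$. Define the polynomial
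\[
\beta(u)=\{1+\lambda(u-1)\}\Big\{1-\frac{(u-1)^2}{(b-a)^2}\Big\}^k=\sum_{i=0}^{2k+1}\beta_iu^i .
\]
It has $\beta(1)=1$ and $\beta'(1)=\lambda$. We claim that $k$ can be fixed so that
\begin{equation}\label{e:poly}
a/2\le1+\beta(u)(r-u)\le(1+\varepsilon)b\qquad\text{for all }r,u\in[a,b].
\end{equation}
Put $F(r,u)=1+\{1+\lambda(u-1)\}(r-u)$. For $u$ in a small neighborhood of $1$, $F$ increases in $r$ and lies within the stated bounds. This follows from continuity and $F(r,1)=r$, except for the upper bound when $\varepsilon=0$. In that case $F(b,u)=b-(u-1)^2/(b-1)\le b$.

The middle term of \eqref{e:poly} is a convex combination of $1$ and $F(r,u)$. Outside the neighborhood, the weight on $F$ tends to zero uniformly as $k\to\infty$. Since $1$ lies strictly between the bounds, the claim follows.

Suppose that $m\ge2k+3$. For $2\le j\le 2k+3$, define
\[
\Lambda_j=\frac{q_{X_j}}{q_{\{X_1,\dots,X_{j-1}\}}(X_j)},\qquad
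Y_j=\sum_{i<j}p_{X_i}+\Lambda_jr_{X_j},\qquad
B=\sum_{i=0}^{2k+1}\beta_i\prod_{j=3}^{i+2}Y_j .
\]
The variable $Y_j$ is the ordered estimator of \citet{raj56} for $\sum_cp_c=1$. Its mean given the earlier draws is $1$, so $\E(B\mid X_1,X_2)=\beta(1)=1$. Set
\[
w_c=\E\Big[1\{X_1=c\}+\tfrac12B\Lambda_2(r_{X_1}-r_{X_2})\big(1\{X_1=c\}-1\{X_2=c\}\big)\ \Big|\ A\Big].
\]
Under SRS, replacing $B$ by $1$ gives the weights of \citet{hr}.

The expectation is an average over orderings of $A$, so $w_c$ uses only the frame and the sizes in $A$. The weights vanish outside $A$ and sum to one. They equal $1/m$ if $r$ is constant on $A$. For $c\ne c'$ we have $\E[\Lambda_21\{X_1=c,X_2=c'\}]=q_cq_{c'}$, and hence
\begin{equation}\label{e:Ew}
\E w_c=q_c+\sum_{c'}q_cq_{c'}(r_c-r_{c'})=p_c .
\end{equation}

By \eqref{e:reg} and $p_c\le b/N$, we have $\Lambda_j=1+O(1/m)$ and $Y_j=r_{X_j}+O(1/m)$. Condition on $A$ and on one of $X_1,X_2$. The others among $X_1,\dots,X_{2k+3}$ are then within total variation distance $O(1/m)$ of independent uniform draws from $A$. Thus, uniformly over $A$ and $c\in A$,
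\begin{equation}\label{e:w}
mw_c=1+\beta(\bar r)(r_c-\bar r)+O(1/m).
\end{equation}
By \eqref{e:poly}, there is a constant $C$ such that
\begin{equation}\label{e:cap}
0\le mw_c\le(1+\varepsilon)b+C/m\qquad\text{whenever }m\ge C .
\end{equation}

When $\varepsilon>0$, the function $1-u\beta(u)$ has a double zero at $u=1$. For $|f_c|\le1$, equation \eqref{e:w} then gives
\begin{align}
\sum_cw_cf_c&=\beta(\bar r)\,\overline{rf}+\{1-\bar r\beta(\bar r)\}\bar f+O(1/m)\nonumber\\
&=\overline{rf}+O\big(|\bar r-1|\,|\overline{rf}|+(\bar r-1)^2+1/m\big).\label{e:lin}
\end{align}

\subsection{Proof of Theorem~\ref{t:gen}}

Take $m=N$ and $x_c=sw_c$. By \eqref{e:cap} and $s\le N$,
\[
0\le x_c\le\{(1+\varepsilon)bs+C\}/N\le1 .
\]
Let $S$ be a conditional Poisson sample from $A$ with these inclusion probabilities. By \eqref{e:Ew}, the design is PPSWOR.

Now let $\varepsilon>0$ and $f=\tau-\delta$. If $R=0$ then $V=0$, so we may rescale to $R=1$. We have $\sum_cq_cr_cf_c=0$ and $\sum_cq_cr_c=1$. By \eqref{e:four} and the Cauchy--Schwarz inequality, the remainder in \eqref{e:lin} is $O(1/N)$ in $L^2$. Applying \eqref{e:haj} to the listed sample gives
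\[
\var\Big(\sum_cw_cf_c\Big)\le\frac1N\sum_cq_cr_c^2f_c^2-\sum_cp_c^2f_c^2+o(1/s).
\]
By \eqref{e:w}, $Nw_c=r_c+O(|\bar r-1|+1/N)$ on $A$. Applying \eqref{e:haj} to the second phase gives
\begin{align*}
\E\var\Big(\frac1s\sum_{c\in S}f_c\ \Big|\ A\Big)
&\le\frac{\sigma^2(\tau)}s-\E\sum_cw_c^2f_c^2+o(1/s)\\
&=\frac{\sigma^2(\tau)}s-\frac1N\sum_cq_cr_c^2f_c^2+o(1/s).
\end{align*}
Adding the two bounds yields $V\le\sigma^2(\tau)/s-\sum_cp_c^2f_c^2+o(1/s)$. Lemma~\ref{l:red} then gives \eqref{e:gen}.

\subsection{Proof of Proposition~\ref{p:w}}

Take $N=s$ and $\varepsilon=1$. Arm $t$ has the law of $A$ with $m=m_t$, and we give its clusters the weights $w_c$. These are nonnegative by \eqref{e:cap}. They sum to one, which gives invariance, and they equal $1/m_t$ when the guesses are correct. They do not depend on the within-cluster samples, so \eqref{e:Ew} gives unbiasedness.

The variance bound is trivial if $R_y=0$, so rescale to $R_y=1$. Apply the pathwise expansion \eqref{e:lin} to $f_c=\hat\mu_{ct}-\mu_t$. The average $\overline{rf}$ is the sum of two terms. The first is the average of $r_c(\mu_{ct}-\mu_t)$, which is $O(m_t^{-1/2})$ in $L^4$ by \eqref{e:four}. Given the arm, the second is an average of independent, bounded, centered variables, so it obeys the same bound.

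The remainder in \eqref{e:lin} is therefore $O(1/m_t)$ in $L^2$. Hence $\|\tilde\delta-\delta-\hat\delta_{\rm res}\|_2=O(1/\min(m_0,m_1))$, and the triangle inequality for standard deviations completes the proof.

\end{document}
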